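\documentclass[a4paper,11pt,headings=small,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theorem*}{Theorem}
\newcommand{\M}{\mathscr M}
\newcommand{\rr}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{\Large Projection-based filtering with a fixed seed:\\ a universal roughness exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The filter of Christensen, Kallsen, Strauch and Trottner runs a time-homogeneous diffusion from an observation $y$ until it hits the data manifold. The law of its output is smooth in $y$. We ask how the output itself depends on $y$ when the driving Brownian motion, the seed, is held fixed. For data on a smooth compact manifold of codimension $m\ge3$, a generic perturbation of size $\eps$ moves the output by $\eps^{\gamma_m+o(1)}$, with log-normal fluctuations. The exponent is explicit, depends only on $m$, lies strictly between $1/2$ and $1$, and tends to $1/2$ as $m\to\infty$. It also gives the sharp rate at which errors are amplified along the path. Almost surely, the filter is non-differentiable almost everywhere and its running time is a singular function of $y$. Re-indexing the seed by the filter's own stopping statistic restores Lipschitz dependence in probability without changing the output law.
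\end{abstract}

\section{Introduction}
A randomised denoiser can be read in two ways. As a Markov kernel, it assigns a probability law to each observation. As a program with a fixed random seed, it is a map. The second reading matters when runs are compared on common random numbers, when a reconstruction is repeated on slightly different input, or when gradients are propagated through the sampler as in \cite{nie}.

We study this map for the denoiser of Christensen, Kallsen, Strauch and Trottner \cite{ckst}. Let $\alpha$ be the law of the clean data, with polar support $\M\subset\rr^d$. For $\sigma>0$, put
\[
G(x,y)=\int_0^\infty\frac{\e^{-s/\sigma^2}}{\sigma^2}\,\frac{\e^{-|x-y|^2/(2s)}}{(2\pi s)^{d/2}}\,ds,\qquad
h(y)=\int G(x,y)\,\alpha(dx),\qquad b=\nabla\log h .
\]
Given $y\notin\M$ and a Brownian motion $W$, the algorithm solves
\begin{equation}\label{e:sde}
Y^y_s=y+\int_0^s b(Y^y_{s'})\,ds'+W_s
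\end{equation}
up to the hitting time $\zeta(y)$ of $\M$ and returns $F(y)=Y^y_{\zeta(y)}$. It is shown in \cite{ckst} that $F(y)$ is close to the metric projection of $y$ when $d$ is large. That paper proposes $F$ as a projection routine, and it analyses a learned drift by driving two diffusions with the same Brownian motion.

The law of $F(y)$ is $G(x,y)\alpha(dx)/h(y)$, which is smooth in $y$. Our question is: \emph{how regular is $y\mapsto F(y)$ when the same $W$ is used for all $y$?}

\begin{remark}\label{r:flat}
The question comes from the random time horizon. Suppose for illustration that $\M$ is a linear subspace with a flat prior and normal projection $P$. A reverse diffusion with fixed horizon $T$ returns $(I-P)(y+W_T)$, an affine function of $y$. The present filter returns $(I-P)(y+W_{\zeta(y)})$. If $\zeta$ had a non-zero derivative, this map would have H\"older exponent $1/2$. If nearby paths kept their distance until they reached $\M$, the exponent would be $1$. Both guesses turn out to be wrong.
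\end{remark}

\noindent\textbf{Contribution of this paper}\quad
We work throughout under the following hypothesis, which implies that $\M$ is polar.

\begin{assumption}
$\M$ is a compact smooth submanifold without boundary, of dimension $k\ge1$ and codimension $m=d-k\ge3$. The law $\alpha$ has a positive Lipschitz density $f$ with respect to the volume measure of $\M$.
\end{assumption}

Let $p$ be the probability density on $[-1,1]$ proportional to $(1-c^2)^{(m-3)/2}\e^{2(m-2)c^2}$, and define
\begin{equation}\label{e:gamma}
\mu=\int_{-1}^1c^2p(c)\,dc,\qquad \gamma=\gamma_m=\frac1{4\mu-1}.
\end{equation}
Numerically, $\gamma_3\approx0.889$, $\gamma_4\approx0.764$ and $\gamma_5\approx0.682$. The following is a short form of Theorem~\ref{t:rough} and Lemma~\ref{l:gamma}.

\begin{theorem*}
For every $y\notin\M$ and almost every unit vector $v$,
\[
\frac{\log|F(y+\eps v)-F(y)|}{\log\eps}\to\gamma_m,\qquad
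\frac{\log|\zeta(y+\eps v)-\zeta(y)|}{\log\eps}\to2\gamma_m
\]
in probability as $\eps\downarrow0$. Moreover, $\frac12<\gamma_m<1$ for all $m\ge3$, and $\gamma_m\to\frac12$ as $m\to\infty$.
\end{theorem*}

Thus the exponent does not depend on the shape or dimension of $\M$, on $f$, or on $\sigma$. The same holds for the variance in the central limit theorem that we prove. Since $\gamma_m<1$, the filter is rough. Since $2\gamma_m>1$, its running time has approximate gradient zero almost everywhere, although it is constant on no set of positive measure (Corollary~\ref{c:as}).

The mechanism is that \eqref{e:sde} contracts volume but stretches one direction. By the time a path is at distance $\rho$ from $\M$, a perturbation has grown by the factor $\rho^{1-1/\gamma+o(1)}$ (Theorem~\ref{t:amp}). Two paths part when their difference is comparable to $\rho$, which happens at $\rho\approx\eps^\gamma$. For errors in the drift, the same power replaces the exponential Gr\"onwall factor of \cite[Theorem~3.5]{ckst}. Finally, Theorem~\ref{t:cure} shows how to remove the roughness by a time change that uses only $b$.

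All limits are taken in fixed dimension. We do not treat codimension two or discretisation errors, and we do not decide whether $F$ is continuous at a typical point in the ordinary, rather than the approximate, sense.

\smallskip
\noindent\textbf{Related work}\quad
Random-horizon denoising diffusions of this kind were developed in \cite{ckst0,ckst}. For fixed horizons, error propagation has been studied mainly at the level of laws or supports. See \cite{debortoli} for Wasserstein bounds under the manifold hypothesis, \cite{gmrr} for sensitivity beyond path-space bounds, and \cite{pidstrigach,ainr} for support recovery, in the latter case under a non-vanishing relative score error. The effect found here concerns the joint law of two runs and cannot be seen in either marginal. Expansions of Gaussian scores and their Jacobians near a manifold, analogous to Lemma~\ref{l:blow}, appear in \cite{landing}.

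Subcritical singular drifts generate flows that are H\"older continuous of every order below one \cite{ff}. Our drift has the critical size $1/d(\cdot,\M)$, and we follow the flow into the singularity. The closest results we know concern one-dimensional Bessel flows \cite{hs,vostrikova} and the continuity of their hitting times, which is connected to the welding of SLE \cite{bms}. In one dimension the derivative of the flow is an explicit functional of the radial process. Here it also depends on the angle between the perturbation and the direction to $\M$, and this angle produces \eqref{e:gamma}.

Expressing a Lyapunov exponent as an angular average goes back to Khasminskii \cite{khas}. For its relation to two-point motions see Baxendale and Stroock \cite{bs}, and for limit theorems via the Poisson equation see \cite{bhat}. We use these ideas, but prove the versions needed for an absorbed flow near a curved set.

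\smallskip
\noindent\textbf{Structure of the paper}\quad
Section~\ref{s:near} describes one path, and then a pair of paths, close to $\M$. Section~\ref{s:seed} contains the results on amplification, on roughness, and on the time-changed filter. The appendix collects two elementary tools.

\section{The backward flow near the data manifold}\label{s:near}
Off $\M$, the function $h$ is smooth and satisfies $\Delta h=2h/\sigma^2$. Equation \eqref{e:sde} is therefore an ordinary differential equation for $Y^y-W$. Before $\zeta(y)$, its solution is smooth in $y$, with Jacobian $J_s$ given by $\dot J_s=\nabla b(Y_s)J_s$, $J_0=I$.

We use the following facts from \cite[Section~3]{ckst0} and \cite[Section~2]{ckst}. For every $y\notin\M$, the process $Y^y$ is the Doob $h$-transform of Brownian motion killed at rate $\sigma^{-2}$. It converges to a point of $\M$ at the finite time $\zeta(y)$, and
\begin{equation}\label{e:law}
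\PP(F(y)\in dx)=\frac{G(x,y)}{h(y)}\,\alpha(dx),\qquad
\PP(\zeta(y)>s)=\e^{-s/\sigma^2}\,\frac{\E h(y+W_s)}{h(y)} .
\end{equation}

Write $r(z)=d(z,\M)$. On a tube $\{r\le r_*\}$ the metric projection $\pi$ is smooth. There we set $N(z)=z-\pi(z)$ and $n=N/r=\nabla r$, and we let $P(z)$ be the orthogonal projection onto the normal space at $\pi(z)$. The maps $N$ and $P$ are smooth, and $\nabla N=P+O(r)$. Constants may depend on $d,\alpha,\sigma$. We abbreviate
\begin{equation}\label{e:const}
a=m-2,\qquad \ell=a(2\mu-1),\qquad \kappa=\ell+\frac a2=\frac a{2\gamma}.
\end{equation}

\begin{lemma}[Blow-up of the drift]\label{l:blow}
For $x\in\M$, let $b_x(\xi)=-aP(x)\xi/|P(x)\xi|^2$. Uniformly in $x$, as $\rho\downarrow0$,
\[
\rho\,b(x+\rho\,\cdot)=b_x+O(\rho^{1/2})\quad\text{in }C^2\bigl(\{|\xi|\le2,\ |P(x)\xi|\ge\tfrac12\}\bigr).
\]
Moreover, $h\asymp r^{-a}$ on the tube, and
\begin{equation}\label{e:drift}
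rb=-an+O(r^{1/2}),\qquad r^2\nabla b=a(2nn^\top-P)+O(r^{1/2}),\qquad r^3\nabla^2b=O(1).
\end{equation}
\end{lemma}

\begin{proof}
We have $G(x,y)=C_0|x-y|^{2-d}\psi(|x-y|)$, where $\psi(0)=1$ and $\psi(t)$ is a multiple of $t^\nu K_\nu(\sqrt2t/\sigma)$ with $\nu=d/2-1\ge1$. Since $(t^\nu K_\nu)'=-t^\nu K_{\nu-1}$, the function $\psi$ is bounded and Lipschitz. By scaling,
\[
H_\rho(\xi):=\rho^ah(x+\rho\xi)=C_0\int_{(\M-x)/\rho}|\xi-\xi'|^{2-d}\,\psi(\rho|\xi-\xi'|)\,f(x+\rho\xi')\operatorname{vol}(d\xi').
\]
Let $|\xi|\le3$ and $|P(x)\xi|\ge1/3$. One part of $(\M-x)/\rho$ is a graph $\xi'=t+g(t)$ over the tangent vectors with $|t|\le\rho^{-1/2}$, where $|g(t)|\le C\rho|t|^2$ and $|\nabla g(t)|\le C\rho|t|$. As $|\xi-t|\asymp1+|t|$, the integrand including the area element equals $f(x)|\xi-t|^{2-d}(1+O(\rho^{1/2}))$ on this part.

The remaining part lies outside the ball of radius $\rho^{-1/2}$. Balls of radius $t$ carry volume at most $Ct^k$, so it contributes $O(\rho^{a/2})$. The same is true of the remaining part of the tangent space. Integration over the tangent space gives
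\[
H_\rho(\xi)=H_0(\xi)+O(\rho^{1/2}),\qquad H_0(\xi)=C_1f(x)|P(x)\xi|^{-a}.
\]
Since $H_0$ is harmonic, $(\Delta-2\rho^2/\sigma^2)(H_\rho-H_0)=2\rho^2H_0/\sigma^2$. Interior elliptic estimates give $H_\rho-H_0=O(\rho^{1/2})$ in $C^3$ on the set in the statement. Now take logarithmic derivatives. The assertions on the tube follow with $x=\pi(z)$, $\rho=r(z)$ and $\xi=n(z)$.
\end{proof}

\begin{lemma}[Absorption at the current scale]\label{l:exit}
Let $0<r=r(z)\le r_*$, $x\in\rr^d$ and $K\ge1$. Each of the following events has probability at most $C/K$:
\[
|F(z)-z|>Kr,\qquad |F(z)-x|\le r/K,\qquad \zeta(z)>K^2r^2,\qquad \zeta(z)<r^2/K^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{e:law} and $h\asymp r^{-a}$, the density of $F(z)$ at $x'\in\M$ is at most $Cr^a|x'-z|^{2-d}\le Cr^{-k}$. This gives the first two bounds. The density of $\zeta(z)$ at $s$ is at most
\[
Cr^a\int s^{-d/2}\e^{-|x'-z|^2/(2s)}\,\alpha(dx')\le Cr^as^{-m/2}\e^{-r^2/(4s)},
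\]
which gives the other two.
\end{proof}

The cosine of the angle mentioned in the introduction will turn out to follow, up to small errors, the generator
\[
\mathcal L\varphi=\frac{1-c^2}2\varphi''+\Bigl(2ac(1-c^2)-\frac{m-1}2c\Bigr)\varphi'
=\frac{\bigl((1-c^2)p\varphi'\bigr)'}{2p}
\]
with invariant density $p$. By Lemma~\ref{l:poisson}, there is $\chi\in C^\infty[-1,1]$ with $\mathcal L\chi=2a(\mu-c^2)$. We set
\begin{equation}\label{e:var}
\omega^2=\int_{-1}^1(1-c^2)\chi'(c)^2p(c)\,dc,\qquad
\varsigma_m^2=\frac{\gamma^2\omega^2+(1-\gamma)^2}{\kappa}.
\end{equation}

\begin{lemma}[The exponent]\label{l:gamma}
We have $\frac12<\mu<\frac34$, and $\mu\to\frac34$ as $m\to\infty$. Hence $0<\ell<a/2$, $\frac12<\gamma_m<1$, $\gamma_m\to\frac12$, and $\varsigma_m^2>0$.
\end{lemma}

\begin{proof}
Under $p$, the variable $x=2c^2-1$ has density proportional to $(1-x^2)^{-1/2}\phi(x)^{a/2}$, where $\phi(x)=(1-x)\e^{2x}$. The unique maximiser of $\phi$ is $1/2$, so $\mu\to3/4$ by Laplace's method.

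The function $\log\phi(x)-\log\phi(-x)=4x-2\operatorname{artanh}x$ is positive on an interval $(0,x_0)$ and negative on $(x_0,1)$. Put $\phi_0=\phi(-x_0)$ and
\[
I(\theta)=\int_0^1\frac{x}{\sqrt{1-x^2}}\int_{\phi(-x)/\phi_0}^{\phi(x)/\phi_0}t^{\theta-1}\,dt\,dx,\qquad\theta\ge0 .
\]
Then $2\mu-1$ has the sign of $I(a/2)$. Since $\phi(-x)$ decreases in $x$, the inner interval is positively oriented and contained in $(1,\infty)$ for $x<x_0$. It is negatively oriented and contained in $(0,1)$ for $x>x_0$. Thus $I$ is strictly increasing. Integration by parts gives
\[
I(0)=\int_0^1\sqrt{1-x^2}\Bigl(4-\frac2{1-x^2}\Bigr)dx=0,
\]
so $\mu>1/2$. Finally, $\int\mathcal L(c^2)\,p\,dc=0$ yields $1+(3a-2)\mu=4a\int c^4p\,dc\ge4a\mu^2$. Therefore $a\mu(4\mu-3)\le1-2\mu<0$.
\end{proof}

\smallskip
\noindent\textbf{Intrinsic time}\quad
We reparametrise a path $Y$ by $du=ds/r(Y_s)^2$. From now on, $s$ denotes physical time and $t,u$ denote intrinsic times. It\^o's formula gives
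\[
d\log h(Y)=b\cdot dW+\bigl(\tfrac12|b|^2+\sigma^{-2}\bigr)ds .
\]
As $s\uparrow\zeta$, we have $h(Y_s)\to\infty$. This forces $\int_0^s|b|^2\to\infty$, and the strong law for martingales gives $\log h(Y_s)\sim\frac12\int_0^s|b|^2$. By Lemma~\ref{l:blow}, intrinsic time therefore runs to infinity, and almost surely
\begin{equation}\label{e:clock}
\int_0^s|b|^2\sim a^2u,\qquad \log r_u\sim-\frac a2u .
\end{equation}
In intrinsic time, $dY=r^2b\,du+r\,dB$ for a Brownian motion $B$.

Let $Y$ start at $z$, with $\rho=r(z)$ small, and fix $R\ge2$. We treat two kinds of perturbation $V$ together. In both cases $U=P(Y)V$ denotes the normal part, and we assume $0<|V_0|<\rho^{-1/4}|U_0|$.
\begin{itemize}
\item[(L)] \emph{Linear case:} $V=JV_0$. We set $q=0$ and $S=\infty$.
\item[(N)] \emph{Nonlinear case:} $V=Y'-Y$, where $Y'=Y^{z+V_0}$ and $|V_0|\le\rho/4$. Quantities evaluated at $Y'$ carry a prime. We set $q=|U|/r$ and let $S$ be the first intrinsic time of $Y$ at which $r'/r\in\{1/R,R\}$.
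\end{itemize}
We follow the perturbation up to
\[
T=S\wedge\inf\bigl\{u:\ |V_u|\ge r_u^{-1/4}|U_u|\ \text{ or }\ r_u\ge\rho^{1/2}\e^{-au/4}\bigr\}.
\]
In the rest of this section, constants may also depend on $R$, but not on $z$ or $V_0$.

\begin{lemma}[Dynamics of a perturbation]\label{l:dyn}
Let $\rho$ be sufficiently small. There are continuous martingales $\beta,Q,\widetilde Q$, started at $0$, stopped at $T$, and with quadratic variations growing at rate at most $C$, such that for all finite $t\le u\le T$,
\begin{align}
\log(r_u/r_t)&=-\tfrac a2(u-t)+\beta_u-\beta_t+O(1),\label{e:r}\\
\log(|U_u|/|U_t|)&=\ell(u-t)+Q_u-Q_t+O\Bigl(1+\int_t^uq\Bigr),\label{e:U}\\
\langle\beta\rangle_u=u,\quad\langle\beta,Q\rangle_u&=O(1),\quad
\langle Q\rangle_u=\omega^2u+\widetilde Q_u+O\Bigl(1+\int_0^uq\Bigr).\label{e:qv}
\end{align}
Up to $T$ we have $|dV/du|\le C|U|$ and $q\le R+2$. If $T=S<\infty$, then $q_T\ge1/4$. Finally,
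\begin{equation}\label{e:q2}
\E\int_0^Tq_u^2\,du\le C .
\end{equation}
\end{lemma}

\begin{proof}
We work up to $T$ and use repeatedly that $\int_0^Tr^{1/4}du\le C$. Put $w=U/|U|$ and $c=n\cdot w$.

\textit{Step 1:}
Consider case (N). As long as $q\le R+2$, we have $|V|\le r^{-1/4}|U|\le Cr^{3/4}$. Taylor's formula then gives
\begin{equation}\label{e:N}
N'-N=U+O(r|V|+|V|^2)=U+O(r^{1/2})|U| .
\end{equation}
Since $|N'-N|\le(R+1)r$, continuity shows that $q$ cannot reach $R+2$ if $\rho$ is small. If $T=S<\infty$, then $|N'-N|\ge|r'-r|\ge r/2$ at time $T$, so $q_T\ge1/4$.

\textit{Step 2:}
Still in case (N), with $x=\pi(Y)$,
\[
\frac{dV}{du}=r^2\bigl(b(Y')-b(Y)\bigr)=r\bigl(b_x(n+qw)-b_x(n)\bigr)+O(r^{1/2}|V|).
\]
For $|V|\le r/2$, this follows from the $C^1$ estimate in Lemma~\ref{l:blow}. For $|V|>r/2$, apply the first formula of \eqref{e:drift} at both points and use \eqref{e:N}; the error is $O(r^{3/2})$. The main term equals
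\[
a|U|\,\frac{(2c+q)n-w}{|n+qw|^2},
\]
and $|n+qw|\ge1/(2R)$ by \eqref{e:N}. Consequently,
\begin{equation}\label{e:V}
\frac{dV}{du}=|U|\bigl(a(2cn-w)+O(q+r^{1/4})\bigr).
\end{equation}
In case (L), \eqref{e:V} follows directly from \eqref{e:drift}. In both cases $|dV/du|\le C|U|$.

\textit{Step 3:}
It\^o's formula and \eqref{e:drift} give $dP=O(r)\,du+O(r)\,dB$ and
\[
dN=r\bigl((-an+O(r^{1/2}))\,du+(P+O(r))\,dB\bigr).
\]
Using also $\nabla r=n$, we obtain
\begin{align}
d\log r&=n\cdot dB+\bigl(-\tfrac a2+O(r^{1/2})\bigr)du,\label{e:dlogr}\\
dn&=\bigl(P-nn^\top+O(r)\bigr)dB+\bigl(-\tfrac{m-1}2n+O(r^{1/2})\bigr)du.\notag
\end{align}
This proves \eqref{e:r} with $d\beta=n\cdot dB$.

Write $\simeq$ for equality up to terms $O(q+r^{1/4})\,du+O(r^{1/4})\,dB$. Since $V$ has finite variation, $dU=P\,dV+(dP)V$. Hence $dU/|U|\simeq a(2cn-w)\,du$ by \eqref{e:V}, and so
\[
d\log|U|\simeq a(2c^2-1)\,du,\qquad dw\simeq2ac(n-cw)\,du .
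\]
The product rule yields
\[
dc\simeq(w-cn)\cdot dB+\bigl(2ac(1-c^2)-\tfrac{m-1}2c\bigr)du .
\]
Because $|w-cn|^2=1-c^2$, every $\varphi\in C^\infty[-1,1]$ satisfies
\begin{equation}\label{e:phi}
d\varphi(c)\simeq\mathcal L\varphi(c)\,du+\varphi'(c)(w-cn)\cdot dB .
\end{equation}
Let $Q$ be the martingale part of $\log|U|+\chi(c)$. Then \eqref{e:U} follows from $a(2c^2-1)+\mathcal L\chi=\ell$. As $w-cn$ is orthogonal to $n$, we have $\langle\beta,Q\rangle=O(1)$. Furthermore, $\langle Q\rangle_u=\int_0^u(1-c^2)\chi'(c)^2\,dt+O(1)$. To complete \eqref{e:qv}, apply \eqref{e:phi} to a solution of $\mathcal L\varphi=\omega^2-(1-c^2)\chi'^2$, which exists by Lemma~\ref{l:poisson}.

\textit{Step 4:}
It remains to prove \eqref{e:q2} in case (N). Let $H=\log(r'/r)$. Formula \eqref{e:dlogr} for the two paths, both written in the intrinsic time of $Y$, gives
\[
dH=\Bigl(\frac r{r'}n'-n\Bigr)\cdot dB+\Bigl(\frac a2(1-\e^{-2H})+O(r^{1/2})\Bigr)du .
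\]
The main part of the drift has the sign of $H$. By \eqref{e:N},
\[
\Bigl|\frac r{r'}n'-n\Bigr|^2=\frac{|N'-N|^2}{r'^2}\ge\frac{q^2}{4R^2}.
\]
Thus the drift of $H^2$ is at least $q^2/(4R^2)-Cr^{1/2}$. Since $H^2\le(\log R)^2$ up to $T$, optional stopping proves \eqref{e:q2}.
\end{proof}

Estimate \eqref{e:q2} controls the nonlinear terms all the way to the separation time $S$. Together with $\ell>0$, it also makes the auxiliary conditions in the definition of $T$ unlikely to be triggered.

\begin{lemma}[Growth up to separation]\label{l:growth}
Fix $R\ge2$, $\Theta\ge1$ and $0<\delta\le\ell/4$. There is $C$ with the following property. Let $A\ge1$, $\rho\le\e^{-CA}$ and $|V_0|\le\Theta|U_0|$. Outside an event of probability at most $C\e^{-A}$ in case \textup{(L)}, and at most $C/A$ in case \textup{(N)}, we have $T=S$ and, for all finite $t\le u\le T$,
\begin{gather}
\Bigl|\log\frac{|U_u|}{|U_t|}-\ell(u-t)\Bigr|+\Bigl|\log\frac{r_u}{r_t}+\frac a2(u-t)\Bigr|\le\delta(u-t)+C\bigl(A+\log(1+t)\bigr),\label{e:growth}\\
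|U_u|\le|V_u|\le\e^{CA}(1+u)^C|U_u|.\label{e:cone}
\end{gather}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:mart} to $\beta$ and $Q$ with $\delta/3$. In case (N), discard also the event $\int_0^Tq^2>A$, using \eqref{e:q2}. By Young's inequality, the term $O(\int_t^uq)$ in \eqref{e:U} is at most $\frac\delta3(u-t)+C\int_0^Tq^2$. This gives \eqref{e:growth}.

Since $\delta<\ell$, it follows that $|U_t|\le\e^{CA}(1+u)^C|U_u|$ for $t\le u$. Inserting this into $|V_u|\le\Theta|U_0|+C\int_0^u|U_t|\,dt$ gives \eqref{e:cone}.

The constants so far do not depend on $\rho$ or $A$. As $\delta<a/8$, \eqref{e:growth} gives $r_u\le\rho\,\e^{CA}\e^{-au/4}$. If $\rho\le\e^{-C'A}$ with $C'$ large, then for all finite $u\le T$,
\[
r_u<\rho^{1/2}\e^{-au/4},\qquad |V_u|/|U_u|<\rho^{-1/8}\e^{au/16}<r_u^{-1/4}.
\]
Hence $T=S$.
\end{proof}

\section{Sensitivity for a fixed seed}\label{s:seed}
\subsection{Amplification of errors}
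Fix $y\notin\M$, write $Y=Y^y$, and let $\tau_\rho=\inf\{s:r(Y_s)\le\rho\}$. We compare $Y$ with a continuous path that solves
\begin{equation}\label{e:pert}
\widetilde Y_s=\widetilde y+\int_0^s\bigl(b(\widetilde Y_{s'})+e_{s'}\bigr)ds'+W_s
\end{equation}
until it reaches $\M$. We call it an \emph{$\eps$-perturbation} if $|\widetilde y-y|\le\eps$ and if, up to $\tau_\rho$, either $\int|e_s|^2ds\le\eps^2$ or $|e_s|\le\eps/r(\widetilde Y_s)$ for all $s$. By \eqref{e:drift}, the second condition allows a relative drift error of order $\eps$ near $\M$. No regularity or adaptedness of $e$ is required.

\begin{theorem}[Sharp amplification]\label{t:amp}
The following statements hold almost surely.
\begin{enumerate}
\item As $\rho\downarrow0$, $\|J_{\tau_\rho}\|=\rho^{1-1/\gamma+o(1)}$. The same holds for $|J_{\tau_\rho}v|$, for almost every unit vector $v$.
\item For every $\delta>0$, all sufficiently small $\rho$ and all $0<\eps\le\rho^{1/\gamma+\delta}$, every $\eps$-perturbation satisfies
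\[
|\widetilde Y_s-Y_s|\le\min\bigl\{\eps\rho^{1-1/\gamma-\delta},\ r(Y_s)/2\bigr\},\qquad s\le\tau_\rho .
\]
\item For almost every $v$, every $\delta>0$, all sufficiently small $\rho$ and all $0<\eps\le\rho^{1/\gamma+\delta}$,
\[
|Y^{y+\eps v}_{\tau_\rho}-Y_{\tau_\rho}|\ge\eps\rho^{1-1/\gamma+\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1:}
Let $J(t,u)$ be the Jacobian between the intrinsic times $t\le u$. We claim that almost surely
\begin{equation}\label{e:J}
\sup_{t\le u}\bigl|\log\|J(t,u)\|-\ell(u-t)\bigr|=o(u),\qquad u\to\infty .
\end{equation}
Fix $\delta\le\ell/4$. At each integer time $i$ with $r_i\le\e^{-C\sqrt i}$, choose measurably an orthonormal basis whose vectors all have inner product $d^{-1/2}$ with $n_i$. By \eqref{e:clock}, this covers all large $i$. Use the strong Markov property to apply Lemma~\ref{l:growth}, case (L), to each basis vector, with $\Theta=\sqrt d$ and $A=\sqrt i$. The failure probabilities are summable. Hence, for all large $i$ and all $u\ge i$,
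\[
\bigl|\log\|J(i,u)\|-\ell(u-i)\bigr|\le\delta u+C\bigl(\sqrt u+\log(1+u)\bigr).
\]
The matrix $r^2\nabla b$ is bounded along the path. Rounding $t$, or removing a bounded initial interval, therefore changes $\log\|J(t,u)\|$ by a bounded amount. Letting $\delta\downarrow0$ proves \eqref{e:J}.

\textit{Step 2:}
For a fixed path, the unit vectors with $|J(0,i)v|<i^{-2}\|J(0,i)\|$ lie in a band of measure $O(i^{-2})$. The Borel--Cantelli lemma on the sphere gives
\begin{equation}\label{e:generic}
\log|J(0,u)v|\sim\ell u
\end{equation}
for almost every $v$. By \eqref{e:clock}, the intrinsic time $u^*$ corresponding to $\tau_\rho$ satisfies $u^*\sim\frac2a\log(1/\rho)$. Thus $\e^{\ell u^*}=\rho^{1-1/\gamma+o(1)}$ and $\e^{\kappa u^*}=\rho^{-1/\gamma+o(1)}$, which proves the first statement.

\textit{Step 3:}
Put $V=\widetilde Y-Y$ and $x=|V|/r(Y)$. As long as $x\le1/2$, variation of constants and the bound on $\nabla^2b$ give
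\begin{equation}\label{e:duhamel}
V_u=J(0,u)V_0+\int_0^uJ(t,u)\,r_t\bigl(r_te_t+O(x_t^2)\bigr)dt,
\end{equation}
with a constant depending on the path $Y$. Under either condition on $e$, we have $\int_0^u\e^{-\kappa t}r_t|e_t|\,dt\le C\eps$. For the first condition, use the Cauchy--Schwarz inequality and $r^2dt=ds$.

By \eqref{e:clock} and \eqref{e:J}, $\|J(t,u)\|r_t/r_u\le\rho^{-o(1)}\e^{\kappa(u-t)}$ uniformly in $t\le u\le u^*$. So there is $K=\rho^{-o(1)}$, independent of the perturbation, such that
\[
x_u\le K\e^{\kappa u}\Bigl(\eps+\int_0^u\e^{-\kappa t}x_t^2\,dt\Bigr).
\]
Suppose $x_t\le2K\eps\e^{\kappa t}$ on $[0,u]$, where $u\le u^*$. Then $x_t\le\rho^{\delta-o(1)}<1/2$, and the last integral is at most $\eps\rho^{\delta-o(1)}<\eps$. By continuity, $x_u\le2K\eps\e^{\kappa u}$ on all of $[0,u^*]$. Multiplication by $r_u\le\rho^{-o(1)}\e^{-au/2}$ proves the second statement.

If $e=0$ and $V_0=\eps v$, the integral in \eqref{e:duhamel} at time $u^*$ is at most $\eps\rho^{1-1/\gamma+\delta-o(1)}$. This is negligible compared with the first term, and the third statement follows.
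\end{proof}

\begin{remark}[Comparison with the Gr\"onwall bound]
The coupling in \cite[Theorem~3.5]{ckst} applies to general polar sets. It loses a factor $\e^{L^2T^2/2}$ up to physical time $T$, where $L$ is a Lipschitz constant of the learned drift on $\{r>\rho\}$. For $b$ itself, $L$ is of order $\rho^{-2}$. On a smooth manifold the true loss is a power of $\rho$ and is smaller than $1/\rho$. Since $1/\gamma<2$, a relative accuracy of $\rho^2$ suffices to follow the exact path down to a small distance $\rho$, in every codimension $m\ge3$.
\end{remark}

\begin{remark}[The stopping rule]\label{r:stop}
In \cite{ckst} the sampler is stopped when $\int_0^s|b|^2$ reaches a threshold $M^2$. Call this time $\zeta_M$. From $\operatorname{div}b=2/\sigma^2-|b|^2$, together with \eqref{e:clock} and \eqref{e:J}, we get
\[
\det J_{\zeta_M}=\exp\Bigl(-M^2+\frac{2\zeta_M}{\sigma^2}\Bigr),\qquad
\|J_{\zeta_M}\|=\exp\Bigl(\frac{1/\gamma-1+o(1)}{2(m-2)}\,M^2\Bigr),\quad M\to\infty .
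\]
The first identity holds for every polar support. The stopping statistic thus measures how much volume the flow has contracted, while pathwise gradients grow exponentially in the same statistic.
\end{remark}

\subsection{Roughness of the filter}
Theorem~\ref{t:amp} stops short of the scale at which the paths part. The next result follows them to $\M$ and shows in particular that they do not merge again.

\begin{theorem}[Exponent and fluctuations]\label{t:rough}
Fix $y\notin\M$ and put $L=\log(1/\eps)$. For almost every unit vector $v$, both
\[
\frac{\log|F(y+\eps v)-F(y)|+\gamma L}{\sqrt L}\qquad\text{and}\qquad
\frac{\frac12\log|\zeta(y+\eps v)-\zeta(y)|+\gamma L}{\sqrt L}
\]
converge in law to $\mathcal N(0,\varsigma_m^2)$ as $\eps\downarrow0$, with $\varsigma_m^2$ given by \eqref{e:var}.
\end{theorem}

\begin{proof}
\textit{Step 1:}
Fix $\eta>0$. Choose $K$ so that the bound in Lemma~\ref{l:exit} is at most $\eta$. Set $R=4K^2$, $\Theta=2\sqrt{a/\ell}$ and $\delta=\ell/4$. Choose $A$, and then $\rho_0$, so that Lemma~\ref{l:growth} applies for $\rho\le\rho_0$ with failure probability at most $\eta$, and so that $R\rho_0^{1/2}\le r_*$.

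We first consider starting points $z$ and $z_\eps=z+\eps\xi+o(\eps)$, where $0<r(z)\le\rho_0$ and $|\xi|<\Theta|P(z)\xi|$. For small $\eps$ we are in case (N), with $\log|U_0|=-L+O(1)$. In Steps 2 and 3 we work on the good event of Lemma~\ref{l:growth}. Constants may depend on everything except $\eps$.

\textit{Step 2:}
By \eqref{e:growth},
\[
\log(q_u/q_t)\ge(\kappa-\delta)(u-t)-C-C\log(1+t),\qquad t\le u\le T .
\]
Taking $t=0$ and using $q\le R+2$ shows that $T=S\le CL$. Taking $u=T$ gives $q_t\le\min\{R+2,\,CL^C\e^{-(\kappa-\delta)(T-t)}\}$, so that $\int_0^Tq=O(\log L)$. By Doob's inequality, the martingales of Lemma~\ref{l:dyn} are $O_\PP(\sqrt L)$ on $[0,CL]$. Since $q_T\asymp1$, subtracting \eqref{e:r} from \eqref{e:U} gives $T=L/\kappa+O_\PP(\sqrt L)$.

Now add $\gamma$ times \eqref{e:U} to $1-\gamma$ times \eqref{e:r}. The linear terms cancel, because $\gamma\ell=(1-\gamma)a/2$. As $|U_T|\asymp r_T$, the result is
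\[
\log r_T=-\gamma L+\gamma Q_T+(1-\gamma)\beta_T+O(\log L).
\]
By \eqref{e:qv}, the martingale $\gamma Q+(1-\gamma)\beta$ has quadratic variation $\varsigma_m^2L+O_\PP(\sqrt L)$ at $T$. Representing it as a time change of a Brownian motion $\widehat B$, we obtain
\begin{equation}\label{e:rT}
\log r_T=-\gamma L+\widehat B(\varsigma_m^2L)+o_\PP(\sqrt L).
\end{equation}

\textit{Step 3:}
At time $T$, label the two positions $z_-$ and $z_+$ so that their distances to $\M$ satisfy $r_+=4K^2r_-$. Let $F_\pm$ be the outputs and $\zeta_\pm$ the remaining physical lifetimes. Apply the strong Markov property and Lemma~\ref{l:exit} to each path separately. Outside an event of probability at most $6\eta$,
\[
|F_\pm-z_\pm|\le Kr_\pm,\qquad|F_+-z_-|>4Kr_-,\qquad\zeta_\pm\le K^2r_\pm^2,\qquad\zeta_+\ge16K^2r_-^2 .
\]
It follows that
\[
3Kr_-\le|F_+-F_-|\le|V_T|+2Kr_+,\qquad 15K^2r_-^2\le\zeta_+-\zeta_-\le K^2r_+^2 .
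\]
By \eqref{e:cone}, $|V_T|\le CL^Cr_T$. Hence $\log|F(z_\eps)-F(z)|$ and $\frac12\log|\zeta(z_\eps)-\zeta(z)|$ both equal $\log r_T+O(\log L)$. By \eqref{e:rT}, the distribution functions of their normalised versions are asymptotically within $7\eta$ of that of $\mathcal N(0,\varsigma_m^2)$.

\textit{Step 4:}
We return to the starting point $y$. By Fubini's theorem, almost every $v$ satisfies \eqref{e:generic} almost surely. Fix such a $v$ and put $V=Jv$. By \eqref{e:drift},
\[
\frac d{du}\log|V|\le a\,\frac{|PV|^2}{|V|^2}+o(1),\qquad u\to\infty .
\]
So there are arbitrarily large intrinsic times at which $\ell|V|^2\le2a|PV|^2$. Let $\tau<\zeta(y)$ be the first physical time at which this inequality and $r\le\rho_0$ both hold. Then
\[
Y^{y+\eps v}_\tau=Y_\tau+\eps V_\tau+o(\eps),\qquad|V_\tau|<\Theta|PV_\tau| .
\]
Conditionally on the past at $\tau$, Steps 1--3 apply. By Fatou's lemma, the error bound $7\eta$ also holds unconditionally. Since $\eta$ was arbitrary, the proof is complete.
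\end{proof}

By Fubini's theorem, almost every seed defines $F$ and $\zeta$ at Lebesgue-almost every observation. We can now describe these functions.

\begin{corollary}[The filter for a typical seed]\label{c:as}
The following statements hold almost surely.
\begin{enumerate}
\item For almost every $y$ and every $0<\gamma'<\gamma$, the proportion of $y'\in B(y,\eps)$ with
\[
|F(y')-F(y)|\le\eps^{\gamma'}\quad\text{and}\quad|\zeta(y')-\zeta(y)|\le\eps^{2\gamma'}
\]
tends to one as $\eps\downarrow0$. In particular, $\zeta$ has approximate gradient zero almost everywhere.
\item There is no measurable set of positive Lebesgue measure on which $\zeta$ is constant, or on which $F$ is H\"older continuous of an order greater than $\gamma$. In particular, $F$ is approximately differentiable only on a null set, and it has bounded variation on no non-empty open set.
\end{enumerate}
\end{corollary}

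\begin{proof}
\textit{Step 1:}
Fix $y$ and $\gamma'<\gamma''<\gamma$, and let $\eps=2^{-j}$ and $\rho=\eps^{\gamma''}$. By Theorem~\ref{t:amp}, almost surely for large $j$, every path from $B(y,\eps)$ is unabsorbed and within $\rho/2$ of $Y$ at time $\tau_\rho$. For fixed $y'$, consider the event that $Y^{y'}$ has this property but one of the asserted inequalities fails. By Lemma~\ref{l:exit} and the strong Markov property, its probability is at most $C\eps^{\gamma''-\gamma'}$. The expected proportions of such $y'$ are summable in $j$, so the proportions tend to zero almost surely. Increasing $\gamma'$ slightly covers non-dyadic radii, and Fubini's theorem gives the claim for almost every $y$. For the statement on the gradient, choose $\gamma'>1/2$.

\textit{Step 2:}
Fix a direction $v$ for which Theorem~\ref{t:rough} holds at almost every $y$. Passing to a subsequence in the product space, we find $\eps_j\downarrow0$ such that almost surely, for almost every $y$,
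\[
|F(y+\eps_jv)-F(y)|=\eps_j^{\gamma+o(1)},\qquad|\zeta(y+\eps_jv)-\zeta(y)|=\eps_j^{2\gamma+o(1)} .
\]
Let $E$ have finite positive measure. Translations are continuous in $L^1$, so almost every $y\in E$ satisfies $y+\eps_jv\in E$ infinitely often. This rules out both properties on $E$.

Finally, a map that is approximately differentiable on a set of positive measure is Lipschitz on a subset of positive measure \cite[Theorem~3.1.8]{federer}. Functions of bounded variation are approximately differentiable almost everywhere \cite[Section~6.1]{eg}.
\end{proof}

\subsection{Removing the roughness}
Two paths that share a seed in physical time receive the same increments even when they are at different distances from $\M$. This suggests indexing the seed by the clock $s+\int_0^s|b|^2$, which is physical time plus the stopping statistic of Remark~\ref{r:stop}. The resulting equation is
\begin{equation}\label{e:star}
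dY^*_u=\frac{b(Y^*_u)}{1+|b(Y^*_u)|^2}\,du+\frac{dB_u}{\sqrt{1+|b(Y^*_u)|^2}},\qquad Y^*_0=y,
\end{equation}
with the same Brownian motion $B$ for all $y$. It is a time change of \eqref{e:sde}, and the new clock runs to infinity by \eqref{e:clock}. Hence $F^*(y)=\lim_{u\to\infty}Y^*_u$ exists and has the same law as $F(y)$.

\begin{theorem}[Lipschitz dependence after the time change]\label{t:cure}
For every $y\notin\M$,
\[
\lim_{K\to\infty}\ \limsup_{y'\to y}\ \PP\bigl(|F^*(y')-F^*(y)|>K|y'-y|\bigr)=0 .
\]
\end{theorem}

\begin{proof}
\textit{Step 1:}
After a constant rescaling of time, \eqref{e:star} has drift $\Sigma^2b$ and diffusion coefficient $\Sigma=a(1+|b|^2)^{-1/2}$. On the tube, Lemma~\ref{l:blow} gives
\[
\Sigma=r+g_1,\qquad\Sigma^2b=-aN+g_2,\qquad(\nabla N)\Sigma^2b+\tfrac12\Sigma^2\Delta N=-aN+g_3,
\]
with $g_i=O(r^{3/2})$ and $\nabla g_i=O(r^{1/2})$. For the last formula we used $(\nabla N)N=N$. Extended by zero on $\M$, the $g_i$ are of class $C^1$. If $r(z),r(z')\le\varrho$ with $\varrho$ small, then
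\begin{equation}\label{e:lip}
|g_i(z')-g_i(z)|\le C\varrho^{1/2}|z'-z| .
\end{equation}
Indeed, for $|z'-z|\le\varrho$ we integrate along the segment, and otherwise we use $g_i=O(\varrho^{3/2})$.

\textit{Step 2:}
Start two solutions at distinct points within distance $\rho$ of $\M$. Put $\varrho_u=\rho^{1/2}\e^{-au/4}$, and let $T$ be the first time at which $r_u\vee r'_u\ge\varrho_u$. Up to $T$, both $\log r$ and $\log r'$ have drift $-a/2+O(\rho^{1/4})$ and bounded diffusion coefficient. By Lemma~\ref{l:mart}, $\PP(T<\infty)\to0$ as $\rho\downarrow0$, uniformly in the starting points.

Let $V$ be the difference of the solutions. It does not vanish before $T$, since the coefficients are Lipschitz on the tube. Put
\[
D=N'-N,\qquad\lambda_u=\varrho_u^{1/4},\qquad X=(D,\lambda V)\in\rr^{2d}.
\]
Then $|X|\le C|V|$, $\varrho^{1/2}|V|\le\lambda|X|$ and $|r'-r|\le|D|$. Moreover, $D-PD=(P'-P)N'=O(\lambda|X|)$. By \eqref{e:lip}, up to $T$,
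\begin{align*}
dV&=O(|X|)\,du+O(|X|)\,dB,\\
dD&=\bigl(-aD+O(\lambda|X|)\bigr)du+\bigl((r'-r)P+O(\lambda|X|)\bigr)dB .
\end{align*}

\textit{Step 3:}
Write $\theta=|D|^2/|X|^2$. Since $\lambda$ decreases, It\^o's formula bounds the drift of $|X|^{1/2}$ by
\[
\tfrac12|X|^{1/2}\Bigl(-a\theta+\tfrac\theta2\bigl(m-\tfrac32\theta\bigr)+C\lambda\Bigr).
\]
At $\theta=1$ the bracket equals $\frac14-\frac a2+C\lambda$. For small $\rho$, it is therefore at most $-1/8$ on an interval $[\theta_0,1]$ with $\theta_0<1$. For $\theta<\theta_0$ we have $|X|\le C\lambda|V|$. In both cases the drift is at most
\[
-\tfrac1{16}|X|^{1/2}+C\lambda^{1/2}|V|^{1/2}.
\]
The drift of $|V|^{1/2}$ is at most $C|X|^{1/2}$, because $|X|\le C|V|$. For a large constant $C_2$, the process $\Phi=|V|^{1/2}+C_2|X|^{1/2}$ thus has drift at most $C\lambda^{1/2}\Phi$. So $\Phi_u\exp(-C\int_0^u\lambda^{1/2})$, stopped at $T$, is a non-negative supermartingale. Since $\int_0^\infty\lambda^{1/2}\le C$, the maximal inequality gives
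\[
\PP\Bigl(\sup_{u<T}|V_u|>K|V_0|\Bigr)\le CK^{-1/2}.
\]

\textit{Step 4:}
Now start at $y$ and $y'$, and let $\tau$ be the first time at which the solution from $y$ is within $\rho/2$ of $\M$. The coefficients of \eqref{e:star} are smooth off $\M$. Localisation and the usual $L^2$ estimate for Lipschitz equations show that $|V_\tau|/|y'-y|$ is tight as $y'\to y$. In particular, with probability tending to one, both solutions are within $\rho$ of $\M$ at time $\tau$. Apply Steps 2 and 3 from $\tau$, and let $y'\to y$, $K\to\infty$ and $\rho\downarrow0$, in this order.
\end{proof}

\appendix
\section{Technical tools}
\begin{lemma}\label{l:poisson}
If $\psi\in C^\infty[-1,1]$ and $\int\psi p\,dc=0$, then $\mathcal L\varphi=\psi$ has a solution $\varphi\in C^\infty[-1,1]$, given by
\[
\varphi'(c)=\frac{2}{(1-c^2)p(c)}\int_{-1}^c\psi(x)p(x)\,dx .
\]
\end{lemma}

\begin{proof}
Only smoothness at the endpoints needs an argument. Near $-1$, write $p(c)=(1+c)^j\widetilde p(c)$, where $j=(m-3)/2$ and $\widetilde p$ is smooth and positive. The integral equals
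\[
(1+c)^{j+1}\int_0^1t^j\,(\psi\widetilde p)\bigl(-1+t(1+c)\bigr)\,dt,
\]
and the power of $1+c$ cancels against the denominator. Near $1$, argue in the same way with $\int_{-1}^c\psi p=-\int_c^1\psi p$.
\end{proof}

\begin{lemma}\label{l:mart}
Let $Q$ be a continuous local martingale with $d\langle Q\rangle_u\le\Lambda\,du$, and let $\delta>0$. There is $C=C(\Lambda,\delta)$ such that, for every $A\ge1$, with probability at least $1-C\e^{-A}$,
\[
|Q_u-Q_t|\le\delta(u-t)+C\bigl(A+\log(1+t)\bigr)\qquad\text{for all }0\le t\le u .
\]
\end{lemma}

\begin{proof}
For an integer $j\ge0$, the exponential supermartingale gives
\[
\PP\bigl(|Q_u-Q_j|>\delta(u-j)+x\text{ for some }u\ge j\bigr)\le2\e^{-2\delta x/\Lambda}.
\]
Take $x=\frac{\Lambda}{2\delta}(A+2\log(1+j))$ and sum over $j$. Then compare both $Q_t$ and $Q_u$ with $Q_{\lfloor t\rfloor}$.
\end{proof}

\end{document}
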